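# Limit of the Adaptive Penalty and Length of Trajectories in a Smoothing Neural Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network of Bian and Chen minimizes a locally Lipschitz function over a compact convex set with a Slater point. It replaces the exact penalty parameter by a gain computed from the current state. We ask what this gain converges to, and how it restricts the schedule $\nu(t)$ of the smoothing parameter. For a $C^{1,1}$ objective, $C^{1,1}$ constraints that are affine or have independent active gradients, and a square integrable schedule, the gain tracks an explicit Slater bound and the network selects one Lagrange multiplier by an entropy rule. For data definable in an o-minimal structure, every trajectory has finite length and converges to a Clarke stationary point if $\int\sqrt{\nu}\,dt<\infty$, which covers the original exponential schedule. Among schedules of order $t^{-p}$, finite length holds for all definable data exactly when $p>2$, and for all definable data with a $C^{1,1}$ objective exactly when $p>1$. For $p\le1$, the gain drives the network forever around the solution set of an explicit quadratic problem.**

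***Index Terms*— Adaptive penalty, Clarke stationary point, finite length, Lagrange multiplier, neural network, smoothing approximation.**

## I. Introduction

Neural networks for constrained optimization often enforce inequalities by an exact penalty, whose parameter is hard to estimate. Bian and Chen [1] removed this difficulty for the problem

$$\min f(x)\quad\text{such that}\quad Ax=b,\quad g(x)\le0 \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $g_1,\dots,g_m$ are convex. Their network smooths the data with parameter $\nu(t)=\mu_0e^{-t}$ and computes a penalty gain $\sigma$ by feedback. They showed that the gain is bounded and that accumulation points are Clarke stationary, and they left the choice of schedule for future work. Which penalty does the network learn, and what does learning it do to the trajectory?

For networks with a fixed penalty, Forti, Nistri, and Quincampoix [2] obtained convergence from a Łojasiewicz inequality. That method extends to definable functions [3] and to gradient systems with decaying forcing [4]. It has recently given whole-sequence convergence of variable smoothing and penalty algorithms [5], [6], and counterexamples for a splitting method appear in [7]. These results do not cover the gain of [1], which need not be monotone and, as we show, can oscillate forever. Related feedback gains occur in dynamic barrier methods [8] and safe gradient flows [9], where they act as multiplier estimates. The gain of [1] behaves differently.

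This paper makes three contributions. First, for a $C^{1,1}$ objective we show that the network is governed by the function

$$S(x)=\frac{\|P\nabla f(x)\|\,\|x-\hat x\|}{\beta},\qquad \beta=-\frac14\max_i g_i(\hat x) \tag{2}$$

where $\hat x$ is the Slater point and $P$ is the orthogonal projection onto $\ker A$. The penalty function with weight $S$ is a Lyapunov function up to small errors. Under the hypotheses of Theorem 2, the gain tracks $S$ and the network selects a specific multiplier. Second, for definable data we prove finite length and single-point convergence under integral conditions on the schedule, for nonsmooth as well as smooth objectives. Third, we show that both conditions are sharp among power schedules. The obstruction is that the gain varies with position and so creates a force that is not a gradient.

Some ingredients are classical. The quantity $S/4$ is a form of the Slater bound on multipliers [10]. Selection of multipliers by a conjugate penalty is known for penalty paths in linear programming [11]. Our gradient inequality follows the curve selection method of [3].

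Section II fixes the smoothing functions, and Section III describes the network. Section IV states the results, and Section V gives examples. Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla$ acts on the space variable, and $C$ is a constant independent of time that may change between lines.

## II. Smoothing Approximation

We use the definition of [1], with the continuity needed for the differential equation made explicit.

*Definition 1:* A function $\tilde h:\mathbb R^n\times(0,\infty)\to\mathbb R$ is a smoothing function of a locally Lipschitz $h$ if the following hold.

1) The gradient $\nabla\tilde h$ exists and is continuous in $(x,\mu)$.
2) $\tilde h(x,\mu)\to h(x)$ as $\mu\downarrow0$.
3) The distance from $\nabla\tilde h(z,\mu)$ to the Clarke subdifferential $\partial h(x)$ tends to $0$ as $z\to x$ and $\mu\downarrow0$.
4) $|\partial_\mu\tilde h|\le\kappa_{\tilde h}$ for a constant $\kappa_{\tilde h}$.

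Along a $C^1$ curve $(x(t),\mu(t))$, the function $\tilde h$ is locally Lipschitz, and its derivative differs from $\langle\nabla\tilde h,\dot x\rangle$ by at most $\kappa_{\tilde h}|\dot\mu|$. Differential inequalities below hold almost everywhere.

Let $\tilde f$ and $\tilde g_i$ be smoothing functions of $f$ and $g_i$, with $\tilde g_i(\cdot,\mu)$ convex and $\tilde g_i\ge g_i$. We call the objective *smooth* if $\nabla f$ is locally Lipschitz and $\tilde f=f$. The penalty $q=\sum_i\max\{0,g_i\}$ is smoothed by

$$\tilde q(x,\mu)=\mu\sum_{i=1}^m\phi\big(\tilde g_i(x,\mu)/\mu\big)$$

where $\phi$ is one of the four kernels of [1].

| Kernel | $\phi(z)$ | Conjugate $\phi^*(w)$ on $[0,1]$ |
|---|---|---|
| $\phi_1$ | $\ln(1+e^z)$ | $w\ln w+(1-w)\ln(1-w)$ |
| $\phi_2$ | $(z+\sqrt{z^2+4})/2$ | $-2\sqrt{w(1-w)}$ |
| $\phi_3$ | $(z+1)^2/4$ on $[-1,1]$, otherwise $\max\{0,z\}$ | $w^2-w$ |
| $\phi_4$ | $\max\{0,z\}+e^{-\lvert z\rvert}/2$ | $s\ln(2s)-s$, where $s=\min\{w,1-w\}$ |

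Each conjugate is continuous and strictly convex on $[0,1]$. With $\kappa=\max_i\kappa_{\tilde g_i}$ and $K=m(1+\kappa)$, we have

$$q\le\tilde q\le q+K\mu,\qquad|\partial_\mu\tilde q|\le K. \tag{3}$$

Write $\mathbb X_1=\{x:Ax=b\}$, and let $\mathbb X$ be the feasible set. As in [1], two assumptions are always in force.

(A1) There is $\hat x\in\mathbb X_1$ with $g_i(\hat x)<0$ for all $i$.

(A2) $\mathbb X$ is bounded.

Fix $\mu_0>0$ with $(\kappa/2+m-1)\mu_0\le\beta$. By [1, Lemma 1],

$$\langle x-\hat x,\nabla\tilde q(x,\mu)\rangle\ge\beta\quad\text{if }q(x)>0\text{ and }\mu\le\mu_0. \tag{4}$$

To identify the limit of the gain we also use the following assumption.

(A3) On each bounded set, for $\mu\le\mu'\le\mu_0$ and all $i$,

$$\|\nabla\tilde g_i(x,\mu)-\nabla\tilde g_i(x',\mu')\|\le\frac C\mu\big(\|x-x'\|+\mu'-\mu\big). \tag{5}$$

This holds for unsmoothed $C^{1,1}$ constraints and for the usual smoothings of absolute values and maxima. Since $(1+|z|)\phi''(z)$ is essentially bounded, (A3) implies that $\nabla\tilde q$ also satisfies (5).

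We call the data *definable* if $\tilde f$, the $\tilde g_i$, and $\phi$ are definable in one o-minimal structure on the real field [12]. This includes all data built from semialgebraic functions, $\exp$, and $\ln$. We use two standard facts: a definable family of nonempty sets has a definable selection, and a definable function on $(0,\eta)$ is $C^1$ and monotone near $0$.

## III. Neural Network and Its Penalty Gain

A *schedule* is a positive $C^1$ function $\nu$ on $[0,\infty)$ with

$$\nu(0)\le\mu_0,\qquad-\nu\le\dot\nu\le0,\qquad\nu(t)\to0.$$

Examples are $\mu_0e^{-t}$ and the power schedules $(t+t_0)^{-p}$, where $p>0$ and $t_0$ is large. A schedule need not be definable.

Given $u_0\in\mathbb X_1$, put $\Lambda=2q(u_0)/\nu(0)+4K$ and $Q_0=\Lambda/2-K$. At the state $u$, write

$$a=P\nabla\tilde f(u,\nu),\quad v=P\nabla\tilde q(u,\nu),\quad d=\|u-\hat x\|/\beta,\quad r=d\|v\|.$$

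The network is

$$\dot u=-a-\sigma v,\qquad\sigma=\frac{d^2\,(|\langle a,v\rangle|+\Lambda\nu)}{\max\{1,r^2\}},\qquad u(0)=u_0. \tag{6}$$

For $\nu=\mu_0e^{-t}$, this is exactly [1, (11), (12)]. Split the gain as $\sigma=\sigma_0+\sigma_1$, where

$$\sigma_0=\frac{d^2|\langle a,v\rangle|}{\max\{1,r^2\}}\le d\|a\|,\qquad0\le\sigma_1\le\Lambda d^2\nu. \tag{7}$$

Then $\dot u=-V-\sigma_1v$ with $V=a+\sigma_0v$.

*Proposition 1:* For all vectors $a,v$ and all $d\ge0$,

$$\langle a,V\rangle\ge\tfrac12\|V\|^2,\qquad\big\langle a+d\|a\|v,\,V\big\rangle\ge\tfrac12\|V\|^2.$$

The first inequality is implicit in [1]. For a smooth objective we have $d\|a\|=S(u)$, so the second says that $-V$ also descends the penalty function with weight $S(u)$.

## IV. Existence and Limit Behavior

All proofs are in the Appendix. A point $x^*\in\mathbb X$ is *stationary* if some $\xi\in\partial f(x^*)$ satisfies $\langle\xi,x-x^*\rangle\ge0$ for all $x\in\mathbb X$.

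*Theorem 1:* For every schedule, (6) has a solution. Every solution extends to $[0,\infty)$, has bounded $u$ and $\sigma$, and satisfies the following.

1) $u(t)\in\mathbb X_1$, $\tilde q(u,\nu)\le Q_0\nu$, and
$$\frac d{dt}\tilde f(u,\nu)\le-\frac14\|\dot u\|^2+C\nu. \tag{8}$$
2) If the objective is smooth, then
$$\frac d{dt}\big[f(u)+S(u)\tilde q(u,\nu)\big]\le-\frac14\|\dot u\|^2+C(\nu^2+|\dot\nu|). \tag{9}$$
3) The value $f(u(t))$ converges if $\nu\in L^1$, or if the objective is smooth and $\nu\in L^2$, or if (1) has finitely many stationary values. Whenever it converges, $\int_{t-2}^t\|\dot u\|^2\to0$ and every accumulation point of $u$ is stationary.

We next identify the gain. For $x^*\in\mathbb X$, let $I=\{i:g_i(x^*)=0\}$ and consider the following condition.

(R) For $i\in I$, the function $g_i$ is $C^1$ and $\tilde g_i=g_i$. Moreover, either all these functions are affine, or the columns of $J=[P\nabla g_i(x^*)]_{i\in I}$ are linearly independent.

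For a smooth objective, let $\mathcal M=\{\lambda\in\mathbb R^I_+:P\nabla f(x^*)+J\lambda=0\}$ be the multiplier set. By convexity of the $g_i$, each $\lambda\in\mathcal M$ satisfies

$$4\beta\sum_i\lambda_i\le\langle J\lambda,x^*-\hat x\rangle\le\beta S(x^*). \tag{10}$$

If $S(x^*)>0$, define

$$\lambda^*=\arg\min_{\lambda\in\mathcal M}\ \sum_{i\in I}\phi^*\big(\lambda_i/S(x^*)\big). \tag{11}$$

Otherwise put $\lambda^*=0$. Extend $\lambda^*$ by zero outside $I$. Finally, let $w_i=\phi'(\tilde g_i(u,\nu)/\nu)$ be the output of the $i$th constraint neuron.

*Theorem 2:* Suppose that the objective is smooth, (A3) holds, and $f(u(t))$ converges. Then the following hold.

1) $\dot u(t)\to0$.
2) $\max_{t-1\le s\le t}\sigma(s)-S(u(t))\to0$.
3) If $t_k\to\infty$, $u(t_k)\to x^*$, and (R) holds at $x^*$, then
$$\sigma(t_k)\to S(x^*),\qquad\sigma(t_k)w(t_k)\to\lambda^*.$$

*Remark 1:* Given $x^*$, the limit gain does not depend on the kernel or the schedule. By (10), it is at least four times the $\ell_1$ norm of every multiplier. The kernel decides which multiplier is selected.

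*Remark 2:* The assertion $\dot u\to0$ also appears in [1, Th. 3]. The argument there infers that the derivative of a bounded monotone function tends to zero, which is not valid in general. We do not use that assertion.

*Theorem 3:* Suppose that the data are definable and one of the following holds.

1) $\int_0^\infty\sqrt{\nu}\,dt<\infty$.
2) The objective is smooth, $\nu$ is convex, and $\int_0^\infty\sqrt{|\dot\nu|}\,dt<\infty$.

Then every solution of (6) has finite length and converges to a stationary point of (1).

In particular, the original network converges on all definable data. If the objective is also smooth and the constraints are affine and unsmoothed, then Theorem 2 shows that $(u,\sigma,\sigma w)$ converges to $(x^*,S(x^*),\lambda^*)$.

*Theorem 4:* Let $\phi=\phi_3$.

1) The quadratic problem of Example 2 has a circle of global minimizers. For every schedule and every feasible initial point with $x_1^2+x_2^2\ge1/400$, the solution approaches this circle, and its polar angle satisfies $\nu/C\le\dot\theta\le C\nu$ for large $t$. It therefore converges if and only if $\int\nu\,dt<\infty$.
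2) For the semialgebraic data of Example 3, with $\varepsilon>0$ small enough, the following holds. For every schedule with $\nu(0)\le\varepsilon^3$ and $|\dot\nu|\le\varepsilon^3\nu$, some solution converges, satisfies $\|\dot u\|\ge\sqrt\nu/C$ for $t\ge2$, and has a gain with no limit.

Theorems 3 and 4 immediately give the two thresholds.

*Corollary 1:* Fix $p>0$ and consider all power schedules with exponent $p$. All solutions have finite length for all definable data if and only if $p>2$. For definable data with a smooth objective, all solutions have finite length if and only if $p>1$, and all solutions converge if and only if $p>1$.

## V. Examples

These examples use $\phi_3$ and $\tilde g_i=g_i$, and have no equality constraints.

*Example 1:* Minimize $-x$ subject to $g(x)=(x,2x,-x-2)\le0$, with $\hat x=-1$. The only stationary point is $0$. The least penalty parameter for which it minimizes $f+\sigma q$ is $1/3$. By Theorems 1 and 2, the gain converges to $S(0)=4$ for every schedule. Among the multipliers, which satisfy $\lambda_1+2\lambda_2=1$, rule (11) selects $(1,0,0)$.

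*Example 2:* The variables are $(x,y)\in\mathbb R^2\times\mathbb R^3$. Consider

$$\begin{aligned}\min\quad&100(1-\|x\|^2)-\sum_{i=1}^3\lambda_i(x)y_i\\ \text{such that}\quad&\|x\|^2-1\le0,\quad y_i\le0,\quad-y_i-1\le0\end{aligned} \tag{12}$$

where

$$\lambda_1=13+x_1,\qquad\lambda_2=13-x_1+x_2,\qquad\lambda_3=2-0.99x_2.$$

Take $\tilde f=f$ and $\hat x=(\frac12,0,-\frac12,-\frac12,-\frac12)$. Then $\beta=1/8$ and $K=7$, and we take $\mu_0=1/48$. The global minimizers form the circle $\{\|x\|=1,\ y=0\}$. The Appendix shows that a solution approaching it obeys

$$\dot\theta=\nu\big(F(\theta)+o(1)\big),\qquad F=\frac1S\,\frac d{d\theta}\sum_i\lambda_i^2-\frac d{d\theta}\sum_i\lambda_i. \tag{13}$$

If $S$ were constant on the circle, $F$ would have mean zero. With the actual $S$, it is positive everywhere.

*Example 3:* For a nonsmooth objective, the same mechanism can act on a circle of radius of order $\sqrt\nu$. The variables are $(x,y)\in\mathbb R^2\times\mathbb R^2$. The constraint functions are $g_1=y_1$, $g_2=2y_2$, $-y_j-1$, and $\pm x_j-1$ for $j=1,2$. Let

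$$f=\sum_{i=1}^2\big(\tfrac12|g_i|-g_i\big),\qquad\hat x=(0,0,-\tfrac12,-\tfrac12).$$

Then $\beta=1/8$ and $K=8$. Put $d^*=\|\hat x\|/\beta=4\sqrt2$.

We construct a smoothing function for this purpose. Let $R(\lambda)=d^*(\lambda_1^2+4\lambda_2^2)^{1/2}$ and $s_0=1/R(1,1)$. The map $\lambda\mapsto(\|\lambda\|^2,1/R(\lambda))$ is a semialgebraic local diffeomorphism at $(1,1)$. Hence, for a small fixed $\gamma>0$, there are semialgebraic $C^2$ maps $\lambda:\mathbb R^2\to[\frac12,\frac32]^2$ and $U:\mathbb R^2\to\mathbb R$, constant outside a compact set, such that for $\|\xi\|\le2$

$$\begin{gathered}\|\lambda(\xi)\|^2=2+\gamma\xi_2,\qquad1/R(\lambda(\xi))=s_0+\gamma\xi_1,\\ U=-\lambda_1-\lambda_2+\gamma s_0\xi_2+\tfrac12\gamma^2\xi_1\xi_2+\tfrac14(\|\xi\|^2-1)^2.\end{gathered} \tag{14}$$

Let $\zeta$ be an odd semialgebraic $C^2$ function with $0\le\zeta'\le1$, with $\zeta(z)=z$ on $[-8,8]$, and with $\zeta'=0$ outside $[-9,9]$. Writing $z_i=g_i/\mu$ and $\xi=\varepsilon x/\sqrt\mu$, set

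$$\tilde f=\mu U(\xi)+\mu\sum_{i=1}^2\Big[\tfrac12|z_i-\zeta(z_i)|-z_i-(\lambda_i(\xi)-1)\zeta(z_i)\Big]. \tag{15}$$

Then $\tilde f\to f$, $\partial_\mu\tilde f$ is bounded, and $\nabla_x\tilde f=O(\sqrt\mu)$. The derivative with respect to $g_i$ lies in $[-\frac32,-\frac12]$ and equals that of $f$ when $|z_i|\ge9$. Thus Definition 1 holds.

## VI. Conclusion

For smooth objectives, under the hypotheses of Theorem 2, the adaptive penalty settles on the Slater bound (2) and produces a distinguished multiplier. Its dependence on position can sustain rotation, which leads to the thresholds $p=1$ and $p=2$ for definable data. One case remains open among power schedules. For nonsmooth definable objectives and $1<p\le2$, the length can be infinite, but we have not decided whether every trajectory converges.

## Appendix

*Proof of Proposition 1:* The inequality $\langle G,V\rangle\ge\frac12\|V\|^2$ is equivalent to $\|G-V\|\le\|G\|$. Write $|\langle a,v\rangle|=k\|a\|\|v\|$ with $k\in[0,1]$. Then

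$$\|V-a\|=k\|a\|\min\{r^2,1\}\le\|a\|$$

which proves the first claim. For $G=a+d\|a\|v$, we have

$$\|G-V\|=\|a\|\big(r-k\min\{r^2,1\}\big),\qquad\|G\|^2\ge\|a\|^2(1-2kr+r^2).$$

If $r\ge1$, use $(r-k)^2\le1-2kr+r^2$. If $r\le1$, use $r^2(1-kr)^2\le(1-kr)^2\le1-2kr+r^2$. ■

*Proof of Theorem 1:* Local solutions exist by Peano's theorem. They stay in $\mathbb X_1$ because $AP=0$. Put $Q=\tilde q(u,\nu)/\nu$. If $r\ge1$, then

$$\langle v,\dot u\rangle=-\langle a,v\rangle-|\langle a,v\rangle|-\Lambda\nu\le-\Lambda\nu.$$

By (3) and $|\dot\nu|\le\nu$, it follows that

$$\dot Q\le Q+K-\Lambda\quad\text{whenever }r\ge1. \tag{16}$$

We have $Q(0)\le Q_0$ and $Q_0\ge K$. If $Q>K$, then $q(u)>0$ by (3), so $r\ge1$ by (4). Thus $Q$ decreases whenever $Q_0<Q<\Lambda-K$, and it never exceeds $Q_0$.

The convex function $q|_{\mathbb X_1}$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. Hence $u$ is bounded and extends to $[0,\infty)$. Definition 1 and (7) show that $a$, $v$, and $\sigma$ are bounded and that $\|\dot u+V\|\le C\nu$. Proposition 1 gives

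$$\langle a,\dot u\rangle\le-\tfrac12\|V\|^2+C\nu \tag{17}$$

and (8) follows.

For a smooth objective, put $G=a+S(u)v$. Since $G-V$ is a nonnegative multiple of $v$, we have $\langle G,v\rangle\ge\langle V,v\rangle$. Therefore

$$\langle G,\dot u\rangle=-\langle G,V\rangle-\sigma_1\langle G,v\rangle\le-\tfrac12\|V\|^2+C\nu\|V\|.$$

As $S$ is locally Lipschitz and $\tilde q\le Q_0\nu$, the left side of (9) is at most $\langle G,\dot u\rangle+C\nu\|\dot u\|+C|\dot\nu|$. Young's inequality gives (9).

Suppose next that $t_k\to\infty$, $u(t_k)\to x^*$, and $\dot u(t_k)\to0$. Then $x^*\in\mathbb X$. For $x\in\mathbb X$, convexity gives $\langle v,x-u\rangle\le\tilde q(x,\nu)\le K\nu$, so

$$\langle\nabla\tilde f(u,\nu),x-u\rangle\ge-\langle\dot u,x-u\rangle-\sigma K\nu.$$

Along a subsequence, $\nabla\tilde f$ converges to an element of $\partial f(x^*)$. Thus $x^*$ is stationary.

In the first two cases of 3), convergence of $f(u(t))$ follows from (8) or (9), since a bounded function whose derivative has an integrable upper bound converges. In the third case, let $\ell$ be a nonstationary value. By the preceding paragraph, $\|\dot u\|$ is bounded away from zero when $t$ is large and $\tilde f(u,\nu)$ is near $\ell$. By (8), $\tilde f(u,\nu)$ eventually cannot cross $\ell$ upward. Such values $\ell$ are dense, so the limit exists.

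If the limit exists, integrating (8) gives $\int_{t-2}^t\|\dot u\|^2\to0$. Every accumulation point is then approached along times at which $\dot u\to0$, and so it is stationary. ■

For Theorems 2 and 4, we treat $a$ and $d$ in (6) as external inputs, while $v$ is still $P\nabla\tilde q(u,\nu)$. Inequalities (7), (16), and (17) remain valid for bounded states and inputs.

*Lemma 1:* Assume (A3) and fix $\Lambda$. Let $u_k:[0,2]\to\mathbb X_1$ solve the differential equation in (6) with schedules $\nu_k$ and uniformly Lipschitz inputs $a_k(t)\in\ker A$ and $d_k(t)\ge0$. Suppose that $\tilde q(u_k,\nu_k)\le Q_0\nu_k$ and that $(u_k,a_k,d_k,\nu_k)$ converges uniformly to a constant $(x^*,a^*,d^*,0)$. Put $S^*=d^*\|a^*\|$. Then, as $k\to\infty$, the following hold.

1) $\dot u_k\to0$ uniformly on $[1,2]$.
2) $\max_{[1,2]}\sigma\to S^*$.
3) If (R) holds at $x^*$, then $\sigma(2)\to S^*$. If also $S^*>0$, the inactive components of $w(2)$ tend to zero, and the active ones tend to the minimizer of $H(w)=\sum_{i\in I}\phi^*(w_i)$ on $\{w\in[0,1]^I:Jw=-a^*/S^*\}$.

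*Proof:* We omit $k$ where possible. All constants are independent of $k$.

1) The velocities are bounded, so $\int_0^2\langle a,\dot u\rangle=\langle a^*,u(2)-u(0)\rangle+o(1)\to0$. By (17), $\int_0^2\|V\|^2\to0$.

Put $c=dv$, so that $r=\|c\|$. Define

$$\varrho(r)=\begin{cases}e^{(1-r^2)/2}&r\le1\\1/r&r\ge1,\end{cases}\qquad D=\|a\|-\varrho(r)\max\{0,-\langle a,c\rangle\}.$$

We have $r\varrho(r)\le1$, with equality exactly when $r\ge1$. Hence $D\ge0$. As functions of $(a,c)$, both $D$ and

$$V=a+\frac{|\langle a,c\rangle|}{\max\{1,r^2\}}\,c$$

vanish exactly when $a=0$, or when $c$ points opposite to $a$ and $r\ge1$. On bounded sets, therefore, $D\to0$ if and only if $V\to0$.

We claim that $\dot D\le C$. Almost everywhere on $\{\langle a,c\rangle\ge0\}$, we have $\dot D=\frac d{dt}\|a\|\le C$. On $\{\langle a,c\rangle<0\}$, the identity $\varrho'/\varrho=-r/\max\{1,r^2\}$ gives $\nabla_cD=\varrho V$. Thus

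$$\dot D\le C+\varrho d\,\langle V,\dot v\rangle.$$

By (5) for $\tilde q$, together with $\|\dot u+V\|\le C\nu$ and $|\dot\nu|\le\nu$,

$$\big\|v(t+\tau)-P\nabla\tilde q\big(u(t)-\tau V(t),\nu(t)\big)\big\|\le C\tau+o(\tau)\quad\text{as }\tau\downarrow0.$$

Convexity gives $\langle V,\nabla\tilde q(u-\tau V,\nu)-\nabla\tilde q(u,\nu)\rangle\le0$. Hence $\langle V,\dot v\rangle\le C$, which proves the claim.

If $D(t)\ge2\eta>0$ at some $t\in[1,2]$, then $D\ge\eta$ on a preceding interval of length $\min\{1,\eta/C\}$. For large $k$, this contradicts $\int_0^2\|V\|^2\to0$. Thus $D$, $V$, and $\dot u$ tend to zero uniformly on $[1,2]$.

2) By (7), $\limsup\max_{[1,2]}\sigma\le S^*$. This settles the case $S^*=0$, so assume $S^*>0$. By 1), along any times in $[1,2]$ at which $r$ tends to a limit $\bar r$,

$$\bar r\ge1,\qquad v\to-\bar r a^*/S^*,\qquad\sigma\to S^*/\bar r. \tag{18}$$

By (16), $\dot Q\le-\Lambda/2$ while $r\ge1$. Since $0\le Q\le Q_0<\Lambda/2$, there is a last time $s_k\in[1,2]$ with $r(s_k)\le1$, and

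$$Q(2)\le Q(s_k). \tag{19}$$

Now (18) gives $r(s_k)\to1$ and $\sigma(s_k)\to S^*$.

3) The contributions of inactive constraints to $w$, $v$, and $Q$ tend to zero, so we keep only the indices in $I$. Pass to a subsequence along which $(r,w,Q)$ tends to $(r_1,w^1,Q^1)$ at time $s_k$ and to $(r_2,w^2,Q^2)$ at time $2$. Then $1=r_1\le r_2$ and $Jw^j=-r_ja^*/S^*$. Put $\tau_j=(H(w^j)+Q^j)/r_j$. We claim that

$$H(w)+Q^j\ge\rho\tau_j\quad\text{if }w\in[0,1]^I,\ \rho>0,\ Jw=-\rho a^*/S^*. \tag{20}$$

By scaling and continuity, it suffices to treat $w\in[0,1)^I$. Let $w_k$ and $z_k=(g_i(u)/\nu)_{i\in I}$ be the values at the times belonging to $j$. In both cases of (R), $z_k$ lies in the range of $J^T$.

The polyhedra $\{\bar w\ge0:J\bar w=(\rho/r_j)Jw_k\}$ are nonempty, and their right sides tend to $Jw$. By Hoffman's bound [13], the distance from $w$ to such a polyhedron is at most a fixed multiple of the residual. Hence they contain points $\bar w_k\to w$. Fenchel's inequality, which is an equality at $w_k$, gives

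$$H(\bar w_k)+\sum_i\phi(z_{k,i})\ge\langle\bar w_k,z_k\rangle=\frac\rho{r_j}\langle w_k,z_k\rangle=\frac\rho{r_j}\Big(H(w_k)+\sum_i\phi(z_{k,i})\Big).$$

Passing to the limit proves (20).

Equality holds in (20) at $w^j$. By strict convexity of $H$, it holds nowhere else. If $r_2>r_1$, then $w^1\ne w^2$, and therefore

$$\tau_2+\frac{Q^1-Q^2}{r_2}>\tau_1,\qquad\tau_1+\frac{Q^2-Q^1}{r_1}>\tau_2.$$

Adding gives $Q^2>Q^1$, contrary to (19). Thus $r_2=1$ and $\sigma(2)\to S^*$. Finally, (20) with $j=2$ and $\rho=1$ identifies $w^2$ as the stated minimizer. The minimizer is unique, so the whole sequence converges. ■

*Proof of Theorem 2:* Every sequence $t_k\to\infty$ has a subsequence with $u(t_k)\to x^*$. By Theorem 1, $u\to x^*$ uniformly on $[t_k-2,t_k]$. The inputs $a=P\nabla f(u)$ and $d$ are Lipschitz in time. Apply Lemma 1 on these intervals, with $S^*=S(x^*)$. When $S^*>0$, (10) shows that the set in its last assertion is $\mathcal M/S^*$. ■

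The proof of Theorem 3 needs a gradient inequality that is uniform in the gain.

*Lemma 2:* Let the data be definable, and fix $f^*\in\mathbb R$ and $\bar\sigma>0$. There are $M\ge1$, $\eta>0$, and a continuous nonincreasing integrable function $\psi:(0,\eta)\to(0,\infty)$ such that

$$\psi\big(f(x)-f^*\big)\,\big\|P\nabla\tilde f(x,\mu)+sP\nabla\tilde q(x,\mu)\big\|\ge1$$

whenever $x\in\mathbb X_1$, $\mu\le\mu_0$, $\tilde q(x,\mu)\le Q_0\mu$, $s\in[0,\bar\sigma]$, and $M\mu\le f(x)-f^*<\eta$.

*Proof:* Put $C_0=\kappa_{\tilde f}+\bar\sigma(Q_0+K)$ and $M=4C_0+1$. Consider the triples $(x,\mu,s)$ that satisfy the conditions with $f(x)-f^*=h$. Either there are none for all small $h>0$, and the claim is trivial, or there are some for all small $h>0$.

In the second case, let $\chi(h)$ be the infimum of the norm in the statement. Choose a definable triple $(x(h),\mu(h),s(h))$ at which that norm is at most $\chi(h)+h$. Let $L(h)=\tilde f+s\tilde q$ along this curve. Then

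$$|L(h)-f^*-h|\le C_0\mu(h)\le h/4.$$

Derivatives of definable functions have limits at $0$ in the extended reals. Hence $\lim L'\ge3/4$ and $0\le\lim\mu'\le1/M$. Since $s$ is bounded, $hs'(h)\to0$, so $s'\tilde q\to0$. Differentiating $L$ gives

$$L'\le(\chi+h)\|x'\|+C_0|\mu'|+o(1).$$

Thus $(\chi+h)\|x'\|\ge1/3$ near $0$.

The coordinates of $x(h)$ are bounded and monotone near $0$, so $1/(\chi+h)$ is integrable there. Since $1/h$ is not integrable and $\chi/h$ has a limit, we get $\chi\ge h$ near $0$. Hence $1/\chi$ is integrable. It is also continuous and monotone near $0$. Take $\psi=1/\chi$ if this function is nonincreasing, and a constant upper bound otherwise. ■

*Proof of Theorem 3:* Put $\omega=\sqrt\nu$ in case 1) and $\omega=\sqrt{|\dot\nu|}$ in case 2). In both cases $\omega$ is positive, nonincreasing, and integrable, and $|\dot\nu|\le\omega^2$. Hence

$$\nu(t)\le e(t):=\int_t^\infty\omega^2\le C\omega(t).$$

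The error term in (8), or in (9) respectively, is therefore at most $C\omega^2$. Let $f^*=\lim f(u(t))$ and $h(t)=f(u(t))-f^*$. Integration gives

$$Y(t):=\int_t^\infty\big(\|\dot u\|^2+\omega^2\big)\le4h(t)+C_1e(t).$$

Apply Lemma 2 with $\bar\sigma>\sup\sigma$, and put $C_2=4M+C_1$. Define $\psi_0$ by $\psi_0(e(t))=1/\omega(t)$. This function is nonincreasing, and $\int_0^{e(0)}\psi_0=\int_0^\infty\omega<\infty$.

Let $t$ be large. If $h\ge Me$, then $Y\le C_2h$ and Lemma 2 applies. It gives

$$\|\dot u\|\le\psi(h)\|\dot u\|^2\le-\psi(Y/C_2)\dot Y.$$

If $h<Me$, then $Y\le C_2e$, and

$$\|\dot u\|\le\omega+\|\dot u\|^2/\omega\le\omega-\psi_0(Y/C_2)\dot Y.$$

In either case,

$$\|\dot u\|\le\omega-(\psi+\psi_0)(Y/C_2)\,\dot Y.$$

The right side is integrable because $Y$ decreases to $0$. Thus $u$ has finite length. Its limit is stationary by Theorem 1. ■

*Proof of Theorem 4:* 1) The coefficients $\lambda_i$ in (12) are positive on the unit disk. A stationary point therefore has $y=0$, and then $x=0$ or $\|x\|=1$. There are only two stationary values, so Theorem 1, part 3), and Theorem 2 apply for every schedule.

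For a feasible initial point, $q(u)\le7\nu$, so $|y_i|\le2$. At $\|x\|=1/20$, the disk constraint does not contribute to $v$, and

$$\frac d{dt}\|x\|\ge10-2\sum_i\|\nabla\lambda_i\|>0.$$

Thus $\|x(t)\|\ge1/20$ for all $t$, and all accumulation points lie on the circle.

On the circle, (R) holds and the multiplier of $y_i\le0$ is $\lambda_i$. Theorem 2 gives $\phi_3'(y_i/\nu)-\lambda_i/S\to0$. By (10), $\lambda_i/S$ stays in a compact subset of $(0,1)$ on the circle. Hence

$$y_i/\nu=2\lambda_i/S-1+o(1).$$

Since $\tilde q$ is invariant under rotations of $x$, the network gives $\|x\|^2\dot\theta=\sum_iy_i\,\partial_\theta\lambda_i$. This proves (13).

It remains to show that $F>0$. Put $x=(\cos\theta,\sin\theta)$ and $T=\sum_i\lambda_i^2$. Direct calculation gives

$$\begin{gathered}T=344+22.04x_2-2x_1x_2-0.0199x_2^2\le430,\\ \sum_i\lambda_i=28+0.01x_2,\qquad S=8\sqrt{2-x_1}\,\sqrt{200^2+T}.\end{gathered}$$

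Consequently,

$$\frac{dT}{d\theta}\ge22x_1+2-4x_1^2-0.06,\qquad S\,\frac d{d\theta}\sum_i\lambda_i\le16x_1\sqrt{2-x_1}+0.15.$$

Moreover,

$$x_1\big(\sqrt2-\sqrt{2-x_1}\big)=\frac{x_1^2}{\sqrt2+\sqrt{2-x_1}}\ge\frac{x_1^2}4.$$

These estimates yield $SF\ge2-|22-16\sqrt2|-0.21>1$.

2) Start at $y=0$ with $\|\xi\|=1$. For small $\varepsilon$ this point is feasible, so $\Lambda=32$ and $Q_0=8$. Thus $z_i\le Q\le8$. At $z_i=-2$ we have $w_i=0$, so $\nu\dot z_i\ge\frac12-2\nu>0$. Hence $z_i\in[-2,8]$ for all time. In this range, (15) reduces to $\tilde f=\nu U-\sum_i\lambda_ig_i$.

While $\|\xi\|\le2$, we have $\|x\|\le2\sqrt\varepsilon$, so the constraints on $x$ do not contribute. Therefore

$$\dot x=\varepsilon\sqrt\nu\,Z,\qquad\dot\xi=\varepsilon^2\big(Z+O(\varepsilon)\big),\qquad Z=-\nabla U+\sum_iz_i\nabla\lambda_i \tag{21}$$

and $Z$ is bounded independently of $\varepsilon$. Since $v$ has no $x$-component, $y$ alone solves the system of Lemma 1 for the four constraints on $y$. Its inputs are $-(\lambda_1(\xi),2\lambda_2(\xi))$ and $\|u-\hat x\|/\beta$, which are Lipschitz uniformly in $\varepsilon$.

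We claim that, as $\varepsilon\to0$,

$$\sigma=R(\lambda(\xi))+o(1),\qquad w_i=\lambda_i(\xi)/R(\lambda(\xi))+o(1) \tag{22}$$

uniformly over the allowed schedules and over times $t\ge2$ up to which $\|\xi\|\le2$. Otherwise, take counterexamples with $\varepsilon_k\to0$ at times $t_k$, with $\xi(t_k)$ convergent. By (21), the state and the inputs converge uniformly to constants on $[t_k-2,t_k]$. Lemma 1 with $J=\operatorname{diag}(1,2)$ gives a contradiction.

The values $\lambda_i/R$ lie in a compact subset of $(0,1)$, so $z_i=2w_i-1$. Substituting (22) and (14) into (21) gives

$$\begin{aligned}Z&=-\nabla(U+\lambda_1+\lambda_2)+\frac{\nabla\|\lambda\|^2}{R}+o(1)\\&=\frac{\gamma^2}2(-\xi_2,\xi_1)+(1-\|\xi\|^2)\xi+o(1).\end{aligned}$$

Fix $\varepsilon$ small. During $[0,2]$, the point $\xi$ moves by $O(\varepsilon^2)$. Afterward, the radial term keeps it in the annulus $\frac12\le\|\xi\|\le\frac32$, and its angular velocity is at least $\varepsilon^2\gamma^2/4$. Thus $u\to0$. Since $\|Z\|$ is bounded away from zero, (21) gives $\|\dot u\|\ge\sqrt\nu/C$ for $t\ge2$.

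Finally, $\xi_1$ takes values at least $\frac12$ and at most $-\frac12$ at arbitrarily late times. By (14) and (22), $|1/\sigma-s_0-\gamma\xi_1|\le\gamma/4$ for small $\varepsilon$. Hence $\sigma$ has no limit. ■
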